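# On the metric entropy that governs Bayesian smoothing with log-concave priors

Claude

*Autonomous unpublished manuscript*

A scene in a bounded set $\Theta\subset\mathbb R^N$ is observed in Gaussian white noise. We determine how well a Bayes procedure can perform on $\Theta$ when its prior must be log-concave, as is every Markov random field with a convex potential. For the risk averaged over the noise precision, and up to a factor of order $\log^2N$, the answer for every $\Theta$ is the least $\varepsilon^2\ge1$ such that $\Theta$ lies within $\varepsilon$ of a convex set whose $\delta$-entropy is at most $\varepsilon^2(\varepsilon/\delta)^p$ for all $\delta\le\varepsilon$. The exponent is $p=1$ for the posterior distribution and $p=4/3$ for the posterior mean. At a single noise level the upper bounds persist, and $p=2$ suffices for the posterior mode. For the posterior and its mean at a single noise level, we prove lower bounds that match up to logarithms in two cases: sets containing an equally hard subset of diameter of order $\varepsilon$, and norm balls with an irreducible symmetry group, for which the rate is capped at $N$. An application is given to images of low rank.

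Key Words: Log-concave prior; Marginal likelihood; Maximum a posteriori; Metric entropy; Minimax rate; Posterior mean.

## 1 Introduction

Bayesian smoothing recovers a scene $x\in\mathbb R^N$ by combining noisy measurements with a prior that favors regular scenes. We work under two assumptions:

1. The data are $s=x+\xi$, where $\xi$ is standard Gaussian and $x$ belongs to a known, nonempty, bounded set $\Theta$.

2. The prior $\pi$ is log-concave, meaning that it has a log-concave density on an affine subspace of $\mathbb R^N$. It may be improper. It may depend on $\Theta$, but not on the data.

The second assumption is what makes the mode a convex program and the posterior tractable by simulation. It covers the Markov random fields (Geman and Geman, 1984; Besag, 1986) with a Gaussian, Laplace, Huber or log-cosh potential, for any neighborhood system and any fixed smoothing parameter. It also covers Laplace priors on wavelet coefficients and uniform priors on convex sets. The posterior can then be used in three ways:

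- Its mode gives a penalized likelihood estimate.
- Its mean gives the Bayes estimate for quadratic loss.
- The whole distribution gives credible regions.

Sardy and Tseng (2004) obtained good reconstructions with the mode under a Laplace Markov random field. They tuned the prior by marginal likelihood, among other rules, and suggested posterior simulation for measuring uncertainty. They also warned that a prior suited to one summary of the posterior can be unsuited to another. This raises a design question: for which classes of scenes does *some* log-concave prior give a good posterior mean, or a good posterior?

For unrestricted priors, the answer is classical. Rates are governed by the equation $H(\Theta,\varepsilon)=\varepsilon^2$, where $H$ is metric entropy (Le Cam, 1973; Birgé, 1983; Yang and Barron, 1999), and are attained by priors on nets (Ghosal, Ghosh, and van der Vaart, 2000). Mourtada (2023) treats arbitrary subsets of the Gaussian model under logarithmic loss. Priors on nets are far from log-concave, however.

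For log-concave priors, the results known to us concern particular families. Gaussian priors are well understood (van der Vaart and van Zanten, 2008; Castillo, 2008). Agapiou, Dashti, and Helin (2021) and Agapiou and Wang (2024) showed that product Laplace priors can beat Gaussian ones on Besov classes, and Dolera, Favaro, and Giordano (2024) gave lower bounds for such priors. Castillo, Schmidt-Hieber, and van der Vaart (2015) showed that a Laplace posterior can fail for sparse vectors while its mode succeeds. Neykov (2025, Appendix F) gave a convex class on which the mean under the uniform prior is suboptimal.

This article gives an entropy criterion that covers all log-concave priors and all bounded classes. Section 2 defines the risks and the criterion. Section 3 shows that the criterion is necessary and sufficient, up to logarithms, for the risk averaged over the noise precision. Section 4 gives converses at a single noise level under additional assumptions. Section 5 contains applications and Section 6 concludes. Proofs are in the appendices.

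## 2 Two risks and an entropy criterion

Throughout, $c$ and $C$ denote positive universal constants whose values may change, $\mathbb B$ is the Euclidean unit ball, and
$$\ell=\log(eN).$$
For a bounded set $S$, let $H(S,\delta)$ be the logarithm of the least number of closed balls of radius $\delta$ that cover $S$. Let $w(S)=\mathrm E\sup_{z\in S}\xi'z$ be its Gaussian width.

Suppose that the scene is observed with known precision $t$, so that $s=x+\xi/\sqrt t$. Write $\pi_t(\cdot\mid s)$ for the posterior and $m_t(s)$ for its mean, and put
$$R_t^{\rm mean}(\pi,x)=\mathrm E|m_t(s)-x|^2,\qquad R_t^{\rm post}(\pi,x)=\mathrm E\int|z-x|^2\,\pi_t(dz\mid s).$$
The second risk exceeds the first by the expected total posterior variance, which sets the size of a credible ball. For $\star\in\{{\rm post},{\rm mean}\}$, define
$$\mathcal R^\star(\Theta)=\inf_\pi\sup_{x\in\Theta}R_1^\star(\pi,x),\qquad 
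\bar{\mathcal R}^\star(\Theta)=\inf_\pi\sup_{x\in\Theta}\int_0^1R_t^\star(\pi,x)\,dt,$$
where $\pi$ ranges over all log-concave priors. The averaged risk judges a prior throughout the accumulation of the data. It is the continuous version of the cumulative risk used by Yang and Barron (1999).

**Definition:** For $1\le p\le2$, let $r_p(\Theta)$ be the infimum of the numbers $r\ge1$ for which some compact convex set $K$ satisfies
$$\Theta\subset K+\sqrt r\,\mathbb B\quad\text{and}\quad H(K,\delta)\le r\left(\frac{\sqrt r}{\delta}\right)^p\ \text{ for all }0<\delta\le\sqrt r. \tag{1}$$

At $\delta=\sqrt r$, condition (1) is the classical entropy inequality. The new requirement concerns scales finer than the estimation error. There the convexity of $K$ matters, since a finite net would have no further entropy.

We pair $p$ with $\alpha=2/p-1$, and use the convention
$$(p,\alpha)=(1,1)\ \text{ if }\star={\rm post},\qquad (p,\alpha)=(4/3,\,1/2)\ \text{ if }\star={\rm mean}. \tag{2}$$

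> **Example:** Let $N=d^2$, and let $\Theta$ consist of the $d\times d$ images whose singular values sum to at most $d$. It contains every rank-one image with intensities in $[-1,1]$. Under the uniform prior on $\Theta$, the mode $\hat x$ is the projection of $s$ on $\Theta$. Hence $|\hat x-x|^2\le\xi'(\hat x-x)$, and its risk is at most $w(\Theta)\le2d^{3/2}$. We will see that every log-concave prior gives a posterior mean that is worse by a power of $d$.

## 3 Arbitrary classes of scenes

**Theorem 1 (entropy criterion):** For every nonempty bounded $\Theta\subset\mathbb R^N$ and both cases in (2),
$$c\,\ell^{-2}\,r_p(\Theta)\ \le\ 1+\bar{\mathcal R}^\star(\Theta)\ \le\ C\ell^2\,r_p(\Theta).$$
Moreover, $\mathcal R^\star(\Theta)\le C\ell^2r_p(\Theta)$.

Proof: See Appendices C and E.

No convexity, symmetry or coordinate structure is assumed of $\Theta$. The proof rests on three propositions.

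### 3.1 From risk to marginal likelihood

Let $\varphi$ be the standard Gaussian density and $f=\pi*\varphi$ the marginal density of the data. Define
$$D(\pi,x)=\mathrm E\log\frac{\varphi(\xi)}{f(x+\xi)},\qquad \Phi(\pi,x)=-\log\int e^{-|z-x|^2/2}\,\pi(dz).$$
Up to an additive constant, $-D$ is the expected log marginal likelihood, the criterion of empirical Bayes. The quantity $\Phi$ measures prior mass near $x$.

**Proposition 1:** For a proper log-concave prior and any $x$, we have $D\le\Phi$ and
$$\int_0^1R_t^{\rm mean}dt=2D,\qquad R_1^{\rm mean}\le28D,$$
$$\Phi/3\le\int_0^1R_t^{\rm post}dt\le24\Phi,\qquad R_1^{\rm post}\le24\Phi.$$
For an improper log-concave prior, both integrals are infinite.

Proof: See Appendix B.

The identity is a case of the mismatched estimation formula of Verdú (2010). It shows that $r_{4/3}$ also determines, up to logarithms, the worst-case loss in expected log marginal likelihood of the best proper log-concave prior.

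### 3.2 A prior that attains the bound

**Proposition 2:** Suppose that $K$ and $r$ satisfy (1). There are mutually orthogonal projections $P_0,\dots,P_J$ with sum $I$, where $J\le C\ell$, and scales $\tau_j\in(0,1]$, such that the log-concave prior
$$\pi(z)\propto\exp\Big\{-\sum_{j=0}^J\frac{\mathrm{dist}(P_jz,P_jK)^2}{2\tau_j^2}\Big\} \tag{3}$$
satisfies $\sup_\Theta\Phi\le C\ell^2r$ if $p=1$, and $\sup_\Theta D\le C\ell^2r$ if $p=4/3$. If $p=2$, the mode under the uniform prior on $K$ has risk at most $C\ell^2r$ on $\Theta$ at $t=1$.

Proof: See Appendix C.

The statement about the mode reflects the familiar critical exponent of least squares (Birgé and Massart, 1993), and is included for comparison.

The exponents can be read from one block of (3), of dimension $n$ and width $w$. Normalizing the block costs at most $w/\tau$. Its Gaussian spread costs $n\tau^2$ in $\Phi$, but only $n\tau^4$ in $D$. The optimized costs are therefore $n^{1/3}w^{2/3}$ and $n^{1/5}w^{4/5}$. The blocks can be chosen so that $w$ is at most about $\delta\sqrt n$ when $H(K,\delta)=n$, and bounding the two costs by $r$ gives $p=1$ and $p=4/3$.

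### 3.3 The scenes that a prior can reach

For a probability measure $\mu$, let $\Lambda_\mu(y)=\log\int e^{y'z}\mu(dz)$, let $\Lambda_\mu^*$ be its convex conjugate, and put
$$\mathcal Z_\mu(q)=\{z:\Lambda_\mu^*(z)\le q\}.$$
This set contains the mean of every $\nu$ with Kullback–Leibler divergence $\mathrm{KL}(\nu\|\mu)\le q$.

**Proposition 3:** Let $\mu$ be a log-concave probability measure on $\mathbb R^N$ with mean $b$ and covariance $\Sigma$, and let $q\ge1$. There is a compact convex set $L$ such that
$$\mathcal Z_\mu(q)\subset b+\Sigma^{1/2}\big(L+C\ell\sqrt q\,\mathbb B\big),\qquad w(L)\le C\ell\,q\log(eq).$$

Proof: See Appendix D.

For symmetric measures, these sets are comparable to centroid bodies (Latała and Wojtaszczyk, 2008), whose covering numbers were studied by Mendelson, Milman, and Paouris (2019). The recent preprint arXiv:2612.43060 (Theorem 7.1) gives covering estimates for centroid bodies with a better logarithmic factor than our estimate (8). We claim no novelty for that step, but include a direct proof of the form we need.

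## 4 A single noise level

The lower bound of Theorem 1 cannot hold for $\mathcal R^\star$ without a restriction. For a segment, $r_p$ grows without bound with the length, whereas the flat prior on its line has $R_1^{\rm post}=2$. We give two converses. The first is local.

**Theorem 2 (local converse):** Let $\Theta_0\subset\Theta$ be nonempty with diameter at most $\rho$, where $\rho\ge1$. In both cases of (2),
$$1+\mathcal R^\star(\Theta)\ \ge\ c\,\ell^{-10}\,r_p(\Theta_0)\left\{\frac{r_p(\Theta_0)}{\rho^2}\right\}^{2/\alpha}.$$

Proof: See Appendix E.

Thus $1+\mathcal R^\star(\Theta)$ has the order of $r_p(\Theta)$, up to logarithms, whenever $r_p(\Theta_0)$ and $\rho^2$ can both be taken of that order.

The second converse assumes symmetry instead. Call an origin-symmetric convex body *irreducible* if the orthogonal maps that preserve it have no common invariant subspace other than $\{0\}$ and $\mathbb R^N$. Examples are the balls of all permutation- and sign-invariant norms, and of all matrix norms that depend only on the singular values. Let $\tilde r_\alpha(\Theta)$ be the smaller of $N$ and the infimum of the numbers $r\ge1$ such that
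$$\delta^2H(\Theta,\delta)\le r^2\,(r/N)^\alpha\quad\text{for all }\delta\ge\sqrt r. \tag{4}$$
This involves only the covering numbers of $\Theta$ itself.

**Theorem 3 (irreducible norm balls):** For every irreducible origin-symmetric convex body $\Theta$ and both cases in (2),
$$c\,\ell^{-8}\,\tilde r_\alpha(\Theta)\ \le\ 1+\mathcal R^\star(\Theta)\ \le\ C\ell\,\tilde r_\alpha(\Theta).$$
Moreover, $1+\mathcal R^\star(\Theta)$ has the order of $\min\{N,r_p(\Theta)\}$ up to powers of $\ell$.

Proof: See Appendix F.

## 5 Applications

### 5.1 Convex classes of polynomial entropy

**Corollary 1:** Let $\Theta$ be compact and convex, with $H(\Theta,\delta)\le(V/\delta)^\gamma$ for all $\delta>0$, where $V\ge1$ and $\gamma>0$. If $\gamma\le1$, then $\mathcal R^{\rm post}(\Theta)\le C\ell^2V^{2\gamma/(2+\gamma)}$. If $\gamma\le4/3$, the same bound holds for $\mathcal R^{\rm mean}(\Theta)$.

Proof: Take $K=\Theta$ and $r=V^{2\gamma/(2+\gamma)}$ in (1), and apply Theorem 1. $\square$

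This is the rate given by the classical entropy equation. Up to the two thresholds, log-concave priors therefore attain that rate within logarithms, whatever the shape of the convex class.

### 5.2 Images of low rank

**Corollary 2:** Let $\Theta$ be as in Theorem 3, with $V=\max_\Theta|x|$ and $w=w(\Theta)$. Suppose that $H(\Theta,V/4)\ge\kappa(w/V)^2$ for some $\kappa>0$. Up to powers of $\ell$ and constants depending on $\kappa$,
$$1+\mathcal R^{\rm post}(\Theta)\asymp1+\min\{V^2,\ N,\ N^{1/3}w^{2/3}\},$$
$$1+\mathcal R^{\rm mean}(\Theta)\asymp1+\min\{V^2,\ N,\ N^{1/5}w^{4/5}\}.$$

Proof: Condition (4) holds for $r\ge V^2$. By Sudakov's inequality it also holds when $r^{2+\alpha}\ge CN^\alpha w^2$. Conversely, if (4) holds with $r\le V^2/16$, the choice $\delta=V/4$ gives $r^{2+\alpha}\ge\kappa N^\alpha w^2/16$. Now apply Theorem 3. $\square$

> **Example of Section 2 (cont.):** The class is irreducible, with $V=d$. The images supported on one row form a $d$-dimensional ball of radius $d$ in $\Theta$. Hence $H(\Theta,V/4)\ge d\log4$, and $w$ is of order $d^{3/2}$. Up to logarithms, the best worst-case risk over all log-concave priors is $d^{8/5}$ for the posterior mean and $d^{5/3}$ for the posterior. The mode attains $d^{3/2}$.

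## 6 Conclusions

For the averaged risk, what log-concave priors can achieve on a class is determined, up to logarithms, by the fine-scale entropy of its convex approximations. The critical exponent is $1$ for the posterior and $4/3$ for its mean. The lower bounds apply to every convex Markov random field, so they cannot be avoided by enlarging the neighborhood or changing the convex potential.

Several questions remain. We have not characterized the risk at a single noise level for every class, nor proved a converse for the mode. The powers of $\ell$ are not optimized, and the prior (3) is in general not locally dependent. Hierarchical priors that are not log-concave, and priors tuned on the data, fall outside the theorems.

## A Tools from convex geometry

We use the following results. A probability measure is *isotropic* if it has mean zero and identity covariance. Background can be found in Brazitikos et al. (2014) and Pisier (1989).

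- **(A1)** Marginals of log-concave functions are log-concave (Prékopa's theorem). An isotropic log-concave $\mu$ satisfies $\Lambda_\mu(y)\le C$ for $|y|\le c$. If a probability density is $e^{-z'Qz/2}$ times a log-concave function, with $Q\succ0$, then $\mathrm{Var}\,g\le\mathrm E(\nabla g'Q^{-1}\nabla g)$ (Brascamp and Lieb, 1976).

- **(A2)** A log-concave probability density on $\mathbb R^k$ with covariance $\Sigma$ is at most $C^k(\det\Sigma)^{-1/2}$. This is the slicing theorem of Klartag and Lehec (2025), which builds on Guan (2024).

- **(A3)** If $Z$ is centered and log-concave in $\mathbb R^n$ with covariance at most $I$, then $\mathrm E\|Z\|\le C\log(en)\,\mathrm E\|\xi\|$ for every seminorm. This is inequality (15) of Eldan and Lehec (2014). Their third-moment constant is at most twice the square root of the largest isotropic log-concave Poincaré constant, which is at most $C\log(en)$ by Klartag (2023).

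- **(A4)** Every origin-symmetric convex body in $\mathbb R^n$ equals $TL$, where $T$ is positive definite, $\mathrm E\|\xi\|_L\le\sqrt n$ and $w(L)\le C\sqrt n\log(en)$. Here $\|\cdot\|_L$ is the norm with unit ball $L$ (Pisier, 1989, Theorems 2.5 and 3.11).

- **(A5)** Gaussian width is unchanged by translations and convex hulls, is additive under Minkowski sums, and satisfies $w(AS)\le\|A\|_{\rm op}w(S)$. Sudakov's inequality states that $\delta^2H(S,\delta)\le Cw(S)^2$.

- **(A6)** (Chaining.) Put $\delta_j=2^j\delta$. Suppose that $S$ lies in a ball of radius $\delta_J$, and that $\delta_j^2H(S,\delta_j)\le W^2$ for $0\le j<J$. Then $S\subset L+\delta\mathbb B$ for a polytope $L$ with $w(L)\le CJW$. Indeed, the centers $T_j$ of minimal $\delta_j$-covers satisfy $w(T_j)\le w(T_{j+1})+3\delta_j\sqrt{2\log|T_j|}$, and we take $L=\mathrm{conv}\,T_0$.

- **(A7)** For compact convex $S\subset\mathbb R^n$, we have $(2\pi)^{-n/2}\int e^{-\mathrm{dist}(z,S)^2/2}dz\le e^{w(S)}$ (McMullen, 1991; Vitale, 1996).

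- **(A8)** We have $\mathrm{KL}(\nu\|\mu)\ge\int g\,d\nu-\log\int e^gd\mu$, and $\mathrm{KL}(\nu\|\mu)\ge\nu(A)\log\{1/\mu(A)\}-\log2$. Applying the same Markov kernel to both measures does not increase the divergence.

## B Proof of Proposition 1

Translate so that $x=0$, and put
$$\psi_t(y)=\log\int e^{y'z-t|z|^2/2}\pi(dz),\qquad\Phi_t=-\psi_t(0),\qquad D_t=-\mathrm E\psi_t(\sqrt t\,\xi).$$
Then $\Phi_1=\Phi$ and $D_1=D$. At $y=\sqrt t\,\xi$, the gradient and Hessian of $\psi_t$ are the posterior mean $m_t$ and covariance $\Sigma_t$. By (A1), $\Sigma_t\preceq I/t$. Thus $\psi_t$ and its derivative in $t$ grow at most quadratically in $y$, which justifies differentiating under the expectation.

*The identity.* Convexity of $\psi_t$ gives $D_t\le\Phi_t$. Gaussian integration by parts gives $\mathrm E\,\xi'm_t=\sqrt t\,\mathrm E\,\mathrm{tr}\,\Sigma_t$, so that
$$\frac{dD_t}{dt}=\tfrac12R_t^{\rm post}-\tfrac12\mathrm E\,\mathrm{tr}\,\Sigma_t=\tfrac12R_t^{\rm mean}.$$
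If $\pi$ is proper, then $0\le D_t\le\Phi_t\to0$ as $t\to0$, which proves the identity. If $\pi$ is improper, then $\Phi_t\to-\infty$, so both integrals are infinite. From now on $\pi$ is proper.

*The posterior.* Convexity of $\psi_t$ also gives
$$\Phi_t-D_t\le\sqrt t\,\mathrm E\,\xi'm_t\le tR_t^{\rm post}.$$
Let $\bar R=\int_0^1R_t^{\rm post}dt$, and choose $t\in[1/2,1]$ with $R_t^{\rm post}\le2\bar R$. The function $\Phi_t$ is concave in $t$ and vanishes at zero. Hence $\Phi\le\Phi_t/t\le2D+2\bar R\le3\bar R$.

For the upper bounds we use a concavity argument, in the spirit of Chatterjee's (2014) analysis of least squares. The function $|z|^2/v$ is jointly convex for $v>0$. By (A1),
$$G(v)=\mathrm E\log\int e^{\xi'z-|z|^2/(2v)}\pi(dz)$$
is therefore concave, and $G'(1)=R_1^{\rm post}/2$. Jensen's inequality gives $G(1/2)\le-\Phi_1$ and $G(1/3)\ge-\Phi_3$. Hence
$$R_1^{\rm post}\le12\{G(1/2)-G(1/3)\}\le12(\Phi_3-\Phi_1).$$
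After rescaling the prior, this reads $tR_t^{\rm post}\le12(\Phi_{3t}-\Phi_t)$. By concavity, $R_t^{\rm post}\le24\,d\Phi_t/dt$, and this derivative is at most $\Phi$ at $t=1$. Both upper bounds follow.

*The mean.* Take $t=1$ and drop the subscript. We first prove the reverse Poincaré inequality
$$\mathrm E\,\mathrm{tr}\,\Sigma^2\le13\,\mathrm E|m|^2. \tag{5}$$
Fix the data, and let $Z$ be a centered posterior draw, written in an eigenbasis of $\Sigma$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The third derivatives of $\psi$ are $T_{ijk}=\mathrm E(Z_iZ_jZ_k)$. We order the indices as is done in stochastic localization (see Guan, 2024).

For fixed $i$, let $A$ have entries $T_{ijk}$ for $j,k\ge i$, and zeros elsewhere. By Cauchy–Schwarz and (A1),
$$\|A\|_{\rm HS}^2=\mathrm E(Z_i\,Z'AZ)\le\sqrt{\lambda_i}\,\big(4\mathrm E|AZ|^2\big)^{1/2}\le2\lambda_i\|A\|_{\rm HS}.$$
Every triple has a smallest index, so $\sum T_{ijk}^2\le12\,\mathrm{tr}\,\Sigma^2$.

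Let $a_k$ be the squared $L^2$ norm of the degree-$k$ Hermite component of $m(\xi)$. Then $\sum ka_k=\mathrm E\,\mathrm{tr}\,\Sigma^2$ and $\sum k(k-1)a_k=\mathrm E\sum T_{ijk}^2$. Thus $\sum k^2a_k\le13\sum ka_k$. Since $(\sum ka_k)^2\le\sum a_k\sum k^2a_k$, inequality (5) follows.

For $\beta>0$, the map $y\mapsto y+\beta m(y)$ is a diffeomorphism of $\mathbb R^N$. Changing variables in $\mathrm Ee^{\psi(\xi)}=1$ and using Jensen's inequality gives
$$0\ge\mathrm E\big\{\psi(\xi+\beta m)-\beta\xi'm-\tfrac12\beta^2|m|^2+\log\det(I+\beta\Sigma)\big\}.$$
Now $\psi(\xi+\beta m)\ge\psi(\xi)+\beta|m|^2$ and $\log\det(I+\beta\Sigma)\ge\beta\,\mathrm{tr}\,\Sigma-\frac12\beta^2\mathrm{tr}\,\Sigma^2$. With $\mathrm E\,\xi'm=\mathrm E\,\mathrm{tr}\,\Sigma$ and (5), we obtain $D\ge(\beta-7\beta^2)\mathrm E|m|^2$. Take $\beta=1/14$. $\square$

## C Construction of the prior

The next lemma follows the method of Milman and Pisier (1987).

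**Lemma 1:** Let $S$ be a compact convex subset of a Euclidean space of dimension $n\ge2$, with $H(S,\delta)\le n$. There is a subspace $F$ of dimension $\lceil n/2\rceil$ whose orthogonal projection satisfies $w(P_FS)\le C\log(en)\sqrt n\,\delta$.

Proof: The symmetric body $S_1=S-S+\delta\mathbb B$ has $H(S_1,3\delta)\le2n$. Write $S_1=TL$ as in (A4). Let $F^\perp$ be spanned by the leading $k=\lfloor n/2\rfloor$ eigenvectors of $T$, and let $\sigma$ be the $k$th eigenvalue.

Jensen's inequality gives $\mathrm E\|P_{F^\perp}\xi\|_L\le\sqrt n$. Hence $2\sqrt n\,(L\cap F^\perp)$ has Gaussian measure at least $1/2$ in $F^\perp$, and so has volume at least $1/2$. It follows that
$$(c\sigma/\sqrt n)^k\le\mathrm{vol}_k(S_1\cap F^\perp)\le e^{2n}(C\delta/\sqrt k)^k.$$
Since $n\le3k$, this gives $\sigma\le C\delta$. Finally, $w(P_FS)\le w(P_FTL)\le\sigma w(L)$. $\square$

**Proof of Proposition 2:** For $n>r$, condition (1) gives $H(K,\delta)\le n$ at $\delta=\sqrt r\,(r/n)^{1/p}$. The same holds for every projection of $K$.

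Start from $\mathbb R^N$. While the current subspace has dimension $n_j>r$, apply Lemma 1 to the projection of $K$ on it. Let $P_j$ project on the resulting $F$, and continue in the complement of $F$. After $J\le C\ell$ steps there remains a subspace of dimension at most $r$, with projection $P_0$. Put $\tau_0=1$ and $\tau_j=(r/n_j)^{\alpha/2}$. Because $1/p=(1+\alpha)/2$,
$$w(P_jK)\le C\ell\,r\,\tau_j\qquad(j\ge1). \tag{6}$$

By (A7) and (6), the integral of the $j$th factor of (3) is at most $e^{C\ell r}$ times that of a Gaussian kernel of scale $\tau_j$. For $j=0$, cover $P_0K$ by at most $e^r$ balls of radius $\sqrt r$ and apply (A7) to each. This gives the ratio $e^{2r}$. With $\Gamma=\sum_j\tau_j^2P_j$, we conclude that, as measures,
$$\pi\ge e^{-C\ell^2r}\,\mathrm N(z,\Gamma)\quad\text{for every }z\in K.$$

Given $x\in\Theta$, choose $z\in K$ with $|z-x|^2\le r$. Jensen's inequality and the formula for the divergence between two Gaussian laws give
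$$\Phi(\pi,x)\le C\ell^2r+\tfrac12r+\tfrac12\mathrm{tr}\,\Gamma,\qquad D(\pi,x)\le C\ell^2r+\tfrac12r+\tfrac14\mathrm{tr}\,\Gamma^2. \tag{7}$$
The second bound uses $\log(1+v)-v/(1+v)\le v^2/2$. If $\alpha=1$, then $\mathrm{tr}\,\Gamma\le(J+1)r$. If $\alpha=1/2$, then $\mathrm{tr}\,\Gamma^2\le(J+1)r$.

If $p=2$, let $\tilde z$ be the projection of $z+\xi$ on $K$. Then
$$|\tilde z-z|^2\le\xi'(\tilde z-z)\le\tfrac12|P_0\xi|^2+\tfrac12|\tilde z-z|^2+\sum_{j\ge1}\xi'P_j(\tilde z-z).$$
By (6), $\mathrm E|\tilde z-z|^2\le C\ell^2r$. The mode is within $\sqrt r$ of $\tilde z$, because projection on $K$ is a contraction. $\square$

Propositions 1 and 2 give both upper bounds of Theorem 1.

## D Proof of Proposition 3

We start with a form of Fano's argument.

**Lemma 2:** Let $\mu$ be a probability measure, $q\ge1$ and $a>0$. Suppose that for each $z\in S$ there is a law $\nu_z$ with $\mathrm{KL}(\nu_z\|\mu)\le q$ such that
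$$\int\max_{i\le M}|u_i'(y-z)|\,\nu_z(dy)\le a\sqrt{\log2M}$$
for all $M$ and all unit vectors $u_1,\dots,u_M$. Then $H(S,Ca\sqrt q)\le Cq$.

Proof: Let $M=\lfloor4e^{2q}\rfloor+1$. Suppose that $z_1,\dots,z_M\in S$ have mutual distances greater than $4a\sqrt{\log2M}$. Apply Markov's inequality in the directions $z_i-z_j$. It shows that the open Voronoi cell of $z_j$ has $\nu_{z_j}$-probability at least $1/2$. Some cell has $\mu$-probability at most $1/M$. Then (A8) gives $q\ge\frac12\log M-\log2>q$, a contradiction. A maximal separated set thus has fewer than $M$ points. $\square$

The next lemma moves the mean of a log-concave law while keeping its covariance bounded. Reducing covariance by Gaussian tilts, at a cost in entropy, is an idea from stochastic localization; see Eldan (2020).

**Lemma 3:** Let $\mu$ be isotropic and log-concave, and let $\Lambda_\mu^*(z)<\infty$. Then $z$ is the mean of a log-concave law $\nu$ with $\mathrm{Cov}\,\nu\preceq CI$ and $\mathrm{KL}(\nu\|\mu)\le2\Lambda_\mu^*(z)$.

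Proof: Let $Y=Z-z$ with $Z\sim\mu$. For $v>0$, define
$$\Psi_v(y,Q)=-\log\mathrm E\,e^{y'Y-Y'QY/2}-\tfrac v2\mathrm{tr}\,Q,\qquad F(v)=\sup_{y,\ Q\succeq0}\Psi_v(y,Q).$$

*Existence of a maximizer.* The point $z$ is interior to the support of $\mu$. Otherwise $u'Y<0$ almost surely for some $u$, and $\Lambda_\mu^*(z)=\infty$. So the density of $Y$ is bounded below on a ball $\eta\mathbb B$ with $\eta^2\le v/2$. Integrating over this ball gives
$$\Psi_v(y,Q)\le\text{const}-\eta|y|/2-v\,\mathrm{tr}\,Q/4.$$
By Fatou's lemma, $\Psi_v$ is upper semicontinuous. Hence it has a maximizer $(y,Q)$.

*Optimality conditions.* Let $\nu_v$ be the corresponding tilt of $\mu$, with covariance $\Sigma$. It is log-concave, so it has exponential moments. Let $E$ be the range of $Q$, of dimension $k$. The marginal of $\nu_v$ on $E$ is a Gaussian kernel with precision $Q$ times a log-concave function. In particular, $Y'QY$ also has an exponential moment under $\nu_v$.

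We may therefore vary $y$, add a positive semidefinite matrix to $Q$, and rescale $Q$. These three variations show that $\nu_v$ has mean $z$, that $\Sigma\preceq vI$, and that $\mathrm{tr}\{Q(vI-\Sigma)\}=0$. Consequently $\Sigma=vI$ on $E$, and $\mathrm{KL}(\nu_v\|\mu)=F(v)$. Applying (A1) to the marginal gives $vQ\preceq I$. Hence
$$F(2v)\ge\Psi_{2v}(y,Q)=F(v)-\tfrac v2\mathrm{tr}\,Q\ge F(v)-k/2.$$

*A bound on the rank.* Suppose $k\ge1$. Write the marginal density of $\mu$ on $E$ as $e^{-U}$, with $U$ closed and convex, and let $U_0=\min U$. This marginal is isotropic, so its differential entropy, and hence $U_0$, is at most $Ck$. Let $h$ be the differential entropy of the marginal of $\nu_v$, and put $g=(h-U_0)/k$. By (A2), $g\ge\frac12\log v-C$.

For $0<\beta\le1$, convexity and a dilation about a minimizer of $U$ give $\int e^{-\beta(U-U_0)}\le\beta^{-k}e^{U_0}$. Gibbs' inequality then gives
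$$kg\le\beta\,\mathrm E_{\nu_v}(U-U_0)+k\log(1/\beta).$$
For $v$ above a universal constant we may take $\beta=e^{1-g}$. This yields $\mathrm E_{\nu_v}(U-U_0)\ge ke^{g-1}$. Passing to marginals does not increase divergence, so
$$F(v)\ge\mathrm E_{\nu_v}U-h\ge k(e^{g-1}-g)\ge ck\sqrt v.$$

*Conclusion.* We have shown that $F(2v)\ge(1-C/\sqrt v)F(v)$ for $v$ above a universal constant, and this also holds when $k=0$. For a large universal $v_0$, it follows that $F(2^jv_0)\ge F(v_0)/2$ for all $j\ge0$.

Maximizing over $y$ alone, with $Q=0$, gives a log-concave tilt with mean $z$ and divergence $\Lambda_\mu^*(z)$. Once $v$ exceeds the norm of its covariance, (A8) gives $F(v)\le\Lambda_\mu^*(z)$. Therefore $F(v_0)\le2\Lambda_\mu^*(z)$, and we take $\nu=\nu_{v_0}$. $\square$

**Proof of Proposition 3:** The case of a point mass is trivial. Otherwise, an affine change of variables on the affine hull of the support reduces the claim to an isotropic $\mu$ in dimension at most $N$. Lemmas 2 and 3, together with (A3), give
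$$H\big(\mathcal Z_\mu(q'),\,C\ell\sqrt{q'}\big)\le Cq'\qquad(q'\ge1). \tag{8}$$
Since $\Lambda_\mu^*$ is convex and vanishes at zero, $\mathcal Z_\mu(q)\subset4^j\mathcal Z_\mu(4^{-j}q)$. With $\delta_j=2^jC\ell\sqrt q$, we get
$$\delta_j^2H(\mathcal Z_\mu(q),\delta_j)\le C\ell^2q^2\quad\text{whenever }4^j\le q.$$
Also $\mathcal Z_\mu(q)\subset Cq\mathbb B$ by (A1). Apply (A6) with $J\le C\log(eq)$. $\square$

## E Lower bounds in Theorems 1 and 2

Both proofs end with the following lemma. The constant in its conclusion depends only on those in its hypotheses.

**Lemma 4:** Let $1\le r\le q$ and $u=(q^2r^\alpha)^{1/(2+\alpha)}$, so that $r\le u\le q$. Let $\mu$ be a log-concave probability measure whose covariance $\Sigma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $E$ be spanned by its leading $k_0=\min(N,\lceil32u\rceil)$ eigenvectors, and let $K_0$ be the closed convex hull of $P_E\Theta$. Suppose that

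1. $\lambda_k\le C(r/k)^\alpha$ for $k>32r$;
2. $\Theta\subset\mathcal Z_\mu(q)+C\sqrt r\,\mathbb B$;
3. $H(K_0,C\sqrt u)\le C\ell u$.

Then $r_p(\Theta)\le C\ell^2u$.

Proof: Suppose first that $k_0<N$. Then $q\le u^{3/2}\le N^{3/2}$, so Proposition 3 provides $L$ with $w(L)\le W=C\ell^2q$. Let $b$ be the mean of $\mu$, and put
$$A=P_{E^\perp}\Sigma^{1/2},\qquad K_1=P_{E^\perp}b+AL.$$
We have $q\|A\|_{\rm op}^2\le Cq(r/u)^\alpha\le Cu$. Hence $P_{E^\perp}\Theta\subset K_1+C\ell\sqrt u\,\mathbb B$.

The $i$th eigenvalue of $A$ is at most $\sigma_i=C(r/i)^{\alpha/2}$. For an integer $k\ge1$, a volume comparison in the leading $k$ coordinates gives
$$H(A\mathbb B,2\sigma_k)\le\sum_{i\le k}\log(3\sigma_i/\sigma_k)\le Ck.$$
Sudakov's inequality gives $H(L,W/\sqrt k)\le Ck$. Composing the two covers yields $H(K_1,2\sigma_kW/\sqrt k)\le Ck$. This radius equals $C\ell^2u^{1+\alpha/2}k^{-1/p}$, and $p(1+\alpha/2)=1+p/2$. Therefore
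$$H(K_1,\delta)\le C+C\ell^{2p}\,u\,(\sqrt u/\delta)^p\qquad(\delta>0).$$
If $k_0=N$, take $K_1=\{0\}$ instead.

By the third hypothesis and a volume comparison in $E$,
$$H(K_0,\delta)\le C\ell u+k_0\log(1+C\sqrt u/\delta).$$
Since $1\le p\le2$, the set $K=K_0+K_1$ satisfies (1) with $C\ell^2u$ in place of $r$. $\square$

**Proof of the lower bound in Theorem 1:** Suppose that $\pi$ has averaged risk at most $R<\infty$ on $\Theta$, and put $r=3(1+R)$. By Proposition 1, $\pi$ is proper and $D\le r$ on $\Theta$. If $\star={\rm post}$, then also $\Phi\le r$ on $\Theta$. We check the hypotheses of Lemma 4 with $\mu=\pi$ and $q=u=r$.

*Hypothesis 1.* Fix $x\in\Theta$ and $k>32r$ with $\lambda_k>0$. Let $P$ project on the leading $k$ eigenvectors, and put $v=\min(c\lambda_k,1)$. For a small enough $c$, (A2) gives
$$\pi\{z:|P(z-x)|^2\le vk\}\le e^{-k}. \tag{9}$$
If $\star={\rm post}$, then $e^{-r}\le e^{-k}+e^{-vk/2}\le2e^{-vk/2}$, so $v\le4r/k$.

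If $\star={\rm mean}$, note that $D=\mathrm{KL}\{\mathrm N(x,I)\|f\}$. Apply (A8) with $g(y)=-\beta|P(y-x)|^2/2$ and $\beta=v/2$. By (9),
$$\int e^gf=(1+\beta)^{-k/2}\int\exp\Big\{-\frac{\beta|P(z-x)|^2}{2(1+\beta)}\Big\}\pi(dz)\le2(1+\beta)^{-k/2}e^{-\beta vk/4}.$$
Hence
$$r\ge\frac{\beta vk}4-\frac{\beta^2k}4-\log2=\frac{kv^2}{16}-\log2,$$
so $v^2\le32r/k$. In both cases $v<1$, and therefore $\lambda_k\le C(r/k)^\alpha$.

*Hypothesis 2.* By (A8), $\Lambda_f^*(x)\le D\le r$. Since $\Lambda_f=\Lambda_\pi+|\cdot|^2/2$, Theorem 16.4 of Rockafellar (1970) gives
$$\Lambda_f^*(x)=\min_z\{\Lambda_\pi^*(z)+|x-z|^2/2\}.$$
Thus $\Theta\subset\mathcal Z_\pi(r)+\sqrt{2r}\,\mathbb B$.

*Hypothesis 3.* The density $f$ is log-concave, so $D(\pi,\cdot)$ is convex. Hence $D\le r$ on the closed convex hull $S$ of $\Theta$. Lemma 2, with $\mu=f$ and $\nu_x=\mathrm N(x,I)$, gives $H(S,C\sqrt r)\le Cr$. The same bound holds for $K_0=P_ES$. $\square$

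At a single noise level, the prior is replaced by the sampling average of the posterior,
$$\mu_x=\mathrm E\,\pi_1(\cdot\mid x+\xi),\qquad\text{with mean}\quad\bar m(x)=\mathrm E\,m_1(x+\xi).$$
Although it is a mixture, this measure remains log-concave.

**Lemma 5:** For any log-concave prior, proper or not, $\mu_x$ is log-concave, and $\bar m(y)\in\mathcal Z_{\mu_x}(|y-x|^2/2)$ for all $y$. If $R_1^\star(\pi,x)\le r$, then $|\bar m(x)-x|^2\le r$, and the covariance eigenvalues of $\mu_x$ satisfy $\lambda_k\le(4r/k)^\alpha$ for all $k$.

Proof: The density of $\mu_x$ with respect to $\pi$ is
$$z\mapsto\int\varphi(s-z)\,\frac{\varphi(s-x)}{f(s)}\,ds.$$
The function $f(s)/\varphi(s-x)$ is a Laplace transform, so it is log-convex in $s$. The integrand is therefore jointly log-concave, and (A1) proves the first claim. The second follows from (A8), which gives $\mathrm{KL}(\mu_y\|\mu_x)\le|y-x|^2/2$. The bias bound is Jensen's inequality.

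Next, $\mathrm{Cov}\,\mu_x=\mathrm E\Sigma_1+\mathrm{Cov}(m_1)$. If $\star={\rm post}$, its trace is at most $r$.

If $\star={\rm mean}$, then $\mathrm{tr}\,\mathrm{Cov}(m_1)\le r$. Because $m_1$ is 1-Lipschitz, $\mathrm{Cov}(m_1)\preceq I$, and so $\|\mathrm{Cov}(m_1)\|_{\rm HS}^2\le r$. Also $\mathrm E\Sigma_1=\mathrm E(m_1\xi')$, so Bessel's inequality gives $\|\mathrm E\Sigma_1\|_{\rm HS}^2\le r$. Thus $\sum_k\lambda_k^2\le4r$. $\square$

**Proof of Theorem 2:** Suppose that $R_1^\star(\pi,\cdot)\le r$ on $\Theta$, with $r\ge1$. If $r\ge\rho^2$, the claim follows from $r_p(\Theta_0)\le\rho^2$.

Otherwise fix $x\in\Theta_0$, and apply Lemma 4 to $\Theta_0$ with $\mu=\mu_x$ and $q=\rho^2$. Lemma 5 gives the first two hypotheses. Since $\rho\le u$ and $k_0\le\min(N,33u)$,
$$H(K_0,\sqrt u)\le k_0\log(3u)\le C\ell u,$$
which is the third. Hence $r_p(\Theta_0)\le C\ell^2(\rho^4r^\alpha)^{1/(2+\alpha)}$. Solving for $r$ gives the claim, because $2(2+\alpha)/\alpha\le10$. $\square$

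## F Proof of Theorem 3

*Upper bound.* The flat prior has risk at most $2N$. Suppose that (4) holds with $1\le r<N$, and put $\tau=(r/N)^{\alpha/2}$. Then $H(\Theta,2r)<\log2$, so $\Theta$ lies in a ball of radius $2r$. By (A6), $\Theta\subset L+\sqrt r\,\mathbb B$ with $w(L)\le C\ell r\tau$.

By (A7), the prior proportional to $\exp\{-\mathrm{dist}(z,L)^2/(2\tau^2)\}$ dominates $e^{-C\ell r}\mathrm N(z,\tau^2I)$ for every $z\in L$. As in (7), it has $\Phi\le C\ell r$ on $\Theta$ if $\alpha=1$, and $D\le C\ell r$ if $\alpha=1/2$. Proposition 1 then bounds both $\mathcal R^\star$ and $\bar{\mathcal R}^\star$ by $C\ell r$.

*Lower bound.* Suppose that $R_1^\star(\pi,\cdot)\le r$ on $\Theta$, with $r\ge1$, and again put $\tau=(r/N)^{\alpha/2}$. Since $\tilde r_\alpha\le N$, we may assume that $r\le c_0N\ell^{-8}$ for a small universal $c_0$. Then $\ell^2\tau\le c_0^{1/4}$.

Step 1: *A point where the bias varies slowly.* Write $D(x)=D(\pi,x)$. This function is convex, with Hessian $I-\mathrm E\Sigma_1\preceq I$. Its gradient is $x-\bar m(x)$, which has norm at most $\sqrt r$ on $\Theta$. Put $\eta=10^{-4}$, and let $x_0$ maximize
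$$D(x)-\eta|x|^2-\frac r{2\eta}\|x\|_\Theta$$
over $\Theta$. We have $D(x)-D(0)-\eta|x|^2\le r/(4\eta)$ on $\Theta$, so comparison with $x=0$ gives $\|x_0\|_\Theta\le1/2$.

For $\|h\|_\Theta\le1/2$, maximality gives
$$D(x_0+h)+D(x_0-h)-2D(x_0)\le2\eta|h|^2+\frac r\eta\|h\|_\Theta.$$
By convexity, the left side is at least $D(x_0+h)-D(x_0)-h'\nabla D(x_0)$. For a convex function with 1-Lipschitz gradient, this is in turn at least $\frac12|\nabla D(x_0+h)-\nabla D(x_0)|^2$. Hence
$$\big|h-\{\bar m(x_0+h)-\bar m(x_0)\}\big|^2\le4\eta|h|^2+\frac{2r}\eta\|h\|_\Theta. \tag{10}$$

Step 2: *Approximation at each scale.* Let $\delta_-=\sqrt{2r}/\eta$ and $\delta_+=r/\eta^2$, and fix $\delta\in[\delta_-,\delta_+]$. Put
$$\beta=r/(\eta\delta)^2\le1/2,\qquad q=\beta^2\delta^2\in[1,Cr].$$
For $x\in\Theta\cap\delta\mathbb B$, take $h=\beta x$. The right side of (10) is then at most $6\eta\beta^2\delta^2$.

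By Lemma 5, $\bar m(x_0+h)\in\mathcal Z_\mu(q)$, where $\mu=\mu_{x_0}$. Let $F$ be spanned by the last $\lceil N/2\rceil$ eigenvectors of the covariance of $\mu$. By the same lemma, the eigenvalues on $F$ are at most $8\tau^2$. Apply Proposition 3, project on $F$ and divide by $\beta$. This gives a set $M$ such that
$$P_F(\Theta\cap\delta\mathbb B)\subset M+(\sqrt{6\eta}+C\ell\tau)\,\delta\mathbb B\subset M+\tfrac\delta8\mathbb B,\qquad w(M)\le C\ell^2\tau q/\beta\le C\ell^2\tau r.$$

Step 3: *Averaging over the symmetries.* Average $gP_Fg^{-1}$ over the compact group of orthogonal symmetries $g$ of $\Theta$. The result is a symmetric matrix that commutes with the group, so by irreducibility it equals $(\dim F/N)I$. By Carathéodory's theorem, there is a finite representation
$$I=\sum_ia_i\,g_iP_Fg_i^{-1},\qquad a_i\ge0,\quad\sum_ia_i\le2.$$
The set $\Theta\cap\delta\mathbb B$ is invariant, so it lies in $\sum_ia_ig_iM+\frac\delta4\mathbb B$. Sudakov's inequality gives
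$$H(\Theta\cap\delta\mathbb B,\delta/3)\le C\ell^4\tau^2r^2/\delta^2\qquad(\delta_-\le\delta\le\delta_+). \tag{11}$$

Step 4: *Summing over scales.* At $\delta=\delta_+$, the right side of (11) is below $\log2$ when $c_0$ is small. So $\Theta\cap\delta_+\mathbb B$ lies in one ball of radius $\delta_+/3$. Symmetry and convexity then give $\Theta\subset(\delta_+/3)\mathbb B$.

The intersection of $\Theta$ with any ball of radius $\delta$ lies in a translate of $2(\Theta\cap\delta\mathbb B)$. Therefore
$$H(\Theta,2\delta/3)\le H(\Theta,\delta)+H(\Theta\cap\delta\mathbb B,\delta/3).$$
Summing (11) over the scales $(2/3)^j\delta_+$ gives
$$\delta^2H(\Theta,\delta)\le C\ell^4r^2(r/N)^\alpha\quad\text{for all }\delta\ge\delta_-.$$
Thus (4) holds with $C\ell^2r$ in place of $r$, which proves the lower bound.

*The last assertion.* When $\tilde r_\alpha<N$, the upper bound above gives $\bar{\mathcal R}^\star\le C\ell\tilde r_\alpha$. By Theorem 1, $\min(N,r_p)\le C\ell^3\tilde r_\alpha$ in all cases. Hence
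$$c\,\ell^{-11}\min(N,r_p)\le1+\mathcal R^\star\le C\ell^2\min(N,r_p).\qquad\square$$

## References

Agapiou, S., Dashti, M., and Helin, T. (2021). Rates of contraction of posterior distributions based on $p$-exponential priors. *Bernoulli* **27**, 1616–1642.

Agapiou, S. and Wang, S. (2024). Laplace priors and spatial inhomogeneity in Bayesian inverse problems. *Bernoulli* **30**, 878–910.

arXiv:2612.43060. A quantitative reverse Hargé inequality and applications in convex geometry. Preprint.

Besag, J. (1986). On the statistical analysis of dirty pictures. *Journal of the Royal Statistical Society, Series B* **48**, 259–302.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **65**, 181–237.

Birgé, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. *Probability Theory and Related Fields* **97**, 113–150.

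Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis* **22**, 366–389.

Brazitikos, S., Giannopoulos, A., Valettas, P., and Vritsiou, B.-H. (2014). *Geometry of Isotropic Convex Bodies*. Providence: American Mathematical Society.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electronic Journal of Statistics* **2**, 1281–1299.

Castillo, I., Schmidt-Hieber, J., and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *The Annals of Statistics* **43**, 1986–2018.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *The Annals of Statistics* **42**, 2340–2381.

Dolera, E., Favaro, S., and Giordano, M. (2024). On strong posterior contraction rates for Besov-Laplace priors in the white noise model. arXiv:2411.06981.

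Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields* **176**, 737–755.

Eldan, R. and Lehec, J. (2014). Bounding the norm of a log-concave vector via thin-shell estimates. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 2116. Springer. Equation numbers refer to arXiv:1306.3696.

Geman, S. and Geman, D. (1984). Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. *IEEE Transactions on Pattern Analysis and Machine Intelligence* **6**, 721–741.

Ghosal, S., Ghosh, J. K., and van der Vaart, A. (2000). Convergence rates of posterior distributions. *The Annals of Statistics* **28**, 500–531.

Guan, Q. (2024). A note on Bourgain's slicing problem. arXiv:2412.09075.

Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, Paper 4.

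Klartag, B. and Lehec, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geometric and Functional Analysis* **35**.

Latała, R. and Wojtaszczyk, J. O. (2008). On the infimum convolution inequality. *Studia Mathematica* **189**, 147–187.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *The Annals of Statistics* **1**, 38–53.

McMullen, P. (1991). Inequalities between intrinsic volumes. *Monatshefte für Mathematik* **111**, 47–53.

Mendelson, S., Milman, E., and Paouris, G. (2019). Generalized dual Sudakov minoration via dimension reduction: a program. *Studia Mathematica* **244**, 159–202.

Milman, V. D. and Pisier, G. (1987). Gaussian processes and mixed volumes. *The Annals of Probability* **15**, 292–304.

Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

Neykov, M. (2025). Polynomial-time near-optimal estimation over certain type-2 convex bodies. arXiv:2512.22714.

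Pisier, G. (1989). *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Sardy, S. and Tseng, P. (2004). On the statistical analysis of smoothing by maximizing dirty Markov random field posterior distributions. *Journal of the American Statistical Association* **99**, 191–204.

van der Vaart, A. and van Zanten, J. H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. *The Annals of Statistics* **36**, 1435–1463.

Verdú, S. (2010). Mismatched estimation and relative entropy. *IEEE Transactions on Information Theory* **56**, 3712–3720.

Vitale, R. A. (1996). The Wills functional and Gaussian processes. *The Annals of Probability* **24**, 2172–2178.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *The Annals of Statistics* **27**, 1564–1599.
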